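# sPlot validation: can a wrong model reproduce all the distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A Likelihood analysis is often validated by leaving out each discriminating variable in turn and comparing its sPlots with the assumed PDFs. This paper determines whether a wrong model can pass all these checks, in the limit of infinite statistics. The setting is that of $d\ge3$ variables, independent within each species. The data contain no more than the $k\ge2$ species of the model, whose PDFs are linearly independent in each variable. For every $d$, there are models which pass exactly although their signal yield is too large by any prescribed factor. Such cases are exceptional: with at least $2d^2k^2$ bins per variable, for almost every true distribution, only the right model passes. Two-dimensional sPlots remove all the exceptions.*

**Contents.** 1 Introduction · 2 Basics and definitions · 3 First step: what the checks always establish · 4 Wrong models which pass · 5 The checks are almost always conclusive · 6 Application: making a validation conclusive · 7 Conclusion

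## 1 Introduction

The sPlot technique of Pivk and Le Diberder [1], foreshadowed by Barlow [2], reconstructs the distribution of a control variable for each species of events in a mixed sample. Its first purpose was to validate a fit. One variable is removed, the yields are fitted again, and the sPlots of the removed variable are compared with the Probability Density Functions (PDFs) assumed for it [1, Sections 2.2 and 4.4], [3].

If the model is right, the plots agree. This paper is concerned with the converse. The difficulty is that the procedure is circular: each variable is examined with weights built from the PDFs of the others, so errors in different variables could support one another.

To my knowledge this question has not been studied. Later work treats the variance of the weights, their extension to dependent variables, and identifiability [4, 5]. The closest results state that a mixture of product distributions in three or more variables is identifiable, under rank or genericity conditions [6, 7, 8]. Those theorems require the whole joint distribution to be reproduced. The checks use only one-dimensional projections, and the model under test chooses the projections.

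The answer has two parts. No number of variables makes the checks infallible (Theorem 1). However, for finely binned variables the failures have measure zero, even if the model is tuned to the data (Theorem 2). In that setting, generic identifiability holds with the joint distribution replaced by the sPlots and the refitted yields.

Section 2 states the assumptions, and Section 3 reduces the checks to finitely many equations. The wrong models are built in Section 4. Section 5, the main part of the paper, proves that they are exceptional. Section 6 explains how to exclude them in a given analysis.

## 2 Basics and definitions

### 2.1 Model and truth

An event is described by $d\ge3$ variables $y_1,\dots,y_d$. The *model* and the *truth* are the event densities

$$
g=\sum_{n=1}^k N_n\prod_{a=1}^d f^a_n(y_a),\qquad
G=\sum_{i=1}^k N^*_i\prod_{a=1}^d F^a_i(y_a). \tag{1}
$$

The following is assumed throughout:

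- $k\ge2$ and all $N_n>0$;
- all $N_i^*\ge0$, so that the data contain at most $k$ species;
- for each $a$, the PDFs $f^a_1,\dots,f^a_k$ are linearly independent.

The true PDFs $F_i^a$ are arbitrary. The model is *right* if its yields and PDFs are the true ones, up to a relabelling of the species. Otherwise it is *wrong*. Sums over events are replaced by integrals against $G$, so that statistical fluctuations play no role.

### 2.2 The checks

In check $a$, the control variable is $y_a$. The other variables, denoted $\hat y$, are the discriminating ones. Put

$$
u_n=N_n\prod_{b\ne a}f_n^b,\qquad g_a=\sum_n u_n,\qquad r_n=\frac{u_n}{g_a},\qquad G_a=\int G\,dy_a ,
$$

where $g_a$ must be positive wherever $G_a$ is. The covariance matrix and the sWeights are evaluated on the data, as prescribed in [1]:

$$
(V^{-1})_{nj}=\frac1{N_nN_j}\int G_a\,r_nr_j\,d\hat y,\qquad
{}_s\mathcal P_n=\sum_jV_{nj}\frac{r_j}{N_j}.
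$$

The model *passes check $a$* if $V$ exists and, for every $n$,

$$
\int G_a\,r_n\,d\hat y=N_n,\qquad
\int G\;{}_s\mathcal P_n\,d\hat y=N_nf_n^a(y_a). \tag{2}
$$

The first equation says that the fit without $y_a$ returns the yields of the model. The second says that all the sPlots of $y_a$ match the model. The model *passes* if it passes all $d$ checks.

## 3 First step: what the checks always establish

A model which passes cannot contain a species too many, and its PDFs can be wrong only by being linear combinations of the true ones.

**Lemma 1.** *If the model passes, all $N_i^*$ are positive. Moreover there are invertible $k\times k$ matrices $t^a$, with columns summing to one, such that*

$$
F_i^a=\sum_m t^a_{mi}f_m^a,\qquad t^aN^*=N. \tag{3}
$$

*Proof.* Each sPlot of $y_a$ is a linear combination of the $F^a_i$ with $N_i^*>0$. By Eq. (2), these functions span the $k$ independent functions $f_n^a$. There are therefore $k$ of them, and the two spans coincide. Normalization gives the column sums.

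Multiplying the second Eq. (2) by $V^{-1}$ puts it in the equivalent form

$$
\int G\,r_n\,d\hat y=\sum_m f_m^a(y_a)\int G_a\,r_nr_m\,d\hat y. \tag{4}
$$

Summing over $n$ gives $\sum_iN_i^*F_i^a=\sum_mN_mf_m^a$, that is, $t^aN^*=N$. ∎

The discrepancy is thus described by a finite array $R$:

$$
G-g=\sum_{z_1,\dots,z_d}R(z)\prod_af^a_{z_a},\qquad
R(z)=\sum_iN_i^*\prod_at^a_{z_ai}-\sum_nN_n\prod_a\delta_{z_an}.
$$

A tensor of order at least three, made of $k$ product terms whose factors are independent in each index, has no other decomposition into $k$ product terms [6]. Hence the model is right if and only if $R=0$.

For a given check $a$, write

$$
G-g=\sum_mf_m^a(y_a)R_m(\hat y),\qquad R_+=\sum_mR_m .
$$

Using Eq. (4), the conditions (2) become

$$
\boxed{\ \int r_nR_+\,d\hat y=0,\qquad \int r_n\,(R_m-r_mR_+)\,d\hat y=0\qquad\text{for all }m,n.\ } \tag{5}
$$

## 4 Wrong models which pass

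### 4.1 A cut-and-count example

Take three variables in $[0,1]$, with the step-function PDFs of [1, Appendix A.1]. The truth has 500 signal events, uniform on $[0.55,1]$ in each variable, and 5000 background events, uniform on $[0,1]$. Let $\sigma_a=+1$ if $y_a\ge0.55$, and $\sigma_a=-1$ otherwise. The model uses PDFs which are constant on the same two intervals:

| | signal yield | background yield | $\langle\sigma_a\rangle$, signal | $\langle\sigma_a\rangle$, background |
|---|---|---|---|---|
| truth | 500 | 5000 | $1$ | $-1/10$ |
| model | 2750 | 2750 | $1/\sqrt{10}$ | $-1/\sqrt{10}$ |

In both rows, the whole sample has $\langle\sigma_a\rangle=0$ and $\langle\sigma_a\sigma_b\rangle=1/10$. The two-variable distributions are therefore identical, and each fit returns 2750 signal events.

The contents of the eight cells differ by $\frac{495}{8}\sigma_1\sigma_2\sigma_3$. By the symmetry of the model, $r_1-\frac12$ is an odd function of the two discriminating signs $\sigma_b,\sigma_c$. The sWeights are therefore orthogonal to $\sigma_b\sigma_c$. All six sPlots match the model exactly, although its signal yield is 5.5 times too large.

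This example relies on a symmetry and on having only three variables. Nor does it take into account a fit to all the variables at once. The next construction removes these limitations.

### 4.2 Any number of variables

**Theorem 1.** *Let $d\ge3$ and $K>1$. There are a model and a truth, with two species and four bins per variable, such that:*

1. *the model passes;*
2. *the fit to all $d$ variables also returns the yields of the model;*
3. *the signal is the rarer species in both, and $N_1>KN_1^*$.*

Examples with $k>2$ follow by adding correctly described species in bins of their own.

*Proof.* Normalize the total yield to one and put $\ell=d-1$.

**The model.** All variables have the same PDFs,

$$
f_1=(p,\ q,\ q',\ \ast),\qquad f_2=(p\,\eta^{2d\ell},\ q\,\eta^{2d},\ q'\eta^{2d-2},\ \ast),
$$

where $\ast$ completes the sum to one. The signal yield is $\nu=\eta^{2d\ell-1}$, with $\eta>0$ small.

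Give the four bins the scores $2d\ell,\ 2d,\ 2d-2,\ 0$. The signal probability of an event is a rational function of $\eta$, regular at $\eta=0$. Its value there is one if the total score is at least $2d\ell$, and zero otherwise.

Write $\phi_s=sf_1+(1-s)f_2$. Let $P_1(s)$ and $P_2(s)$ be the means of $r_1$ and $r_1^2$ when the $\ell$ discriminating variables independently follow $\phi_s$. Let $P_3(s)$ be the corresponding mean of the signal probability based on all $d$ variables. These are polynomials in $s$. At $\eta=0$, counting the cells with a sufficient score gives

$$
\begin{aligned}
P_1=P_2&=1-(1-ps)^\ell+(qs)^\ell,\\
P_3&=1-(1-ps)^d+d\,(qs)^\ell\big(1-(p+q+q')s\big)+(q+q')^ds^d .
\end{aligned} \tag{6}
$$

**The truth.** Fix $\gamma>1$ with $\gamma^\ell>K$. The true signal has yield $\nu\tau$ and PDFs $\phi_\gamma$. The true background has yield $1-\nu\tau$ and PDFs $\phi_{\nu x}$. For a polynomial $P$, put

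$$
\mathcal D[P]=\nu^{-1}\big\{(1-\nu\tau)P(\nu x)+\nu\tau P(\gamma)-(1-\nu)P(0)-\nu P(1)\big\}.
$$

By Eq. (5), statements 1 and 2 hold if

$$
\mathcal D[s]=\mathcal D[P_1]=\mathcal D[sP_1-P_2]=\mathcal D[P_3]=0. \tag{7}
$$

The functional $\mathcal D$ annihilates constants and is regular at $\eta=0$, where

$$
\mathcal D[s]=x+\tau\gamma-1,\qquad \mathcal D[s^j]=\tau\gamma^j-1\quad(j\ge2).
$$

**The case $d\ge4$.** Set $p=\alpha q^\ell/\ell$ and $q'=(\beta-1)q$. At $\eta=0$ the first Eq. (7) gives $x=1-\tau\gamma$. The other three are then equivalent to the vanishing of

$$
\begin{aligned}
q^{-\ell}\,\mathcal D[P_1]&=\tau\gamma^\ell-1+O(q),\\
q^{-\ell}\,\mathcal D[sP_1]&=\alpha(\tau\gamma^2-1)+\tau\gamma^d-1+O(q),\\
q^{-d}\,\mathcal D[P_3-dP_1]&=(\beta^d-d\beta)(\tau\gamma^d-1)+O(q).
\end{aligned}
$$

These expressions are polynomials in $q,\tau,\alpha,\beta$. At $q=0$ they vanish for

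$$
\tau=\gamma^{-\ell},\qquad \alpha=\frac{\gamma-1}{1-\gamma^{2-\ell}}>0,\qquad \beta=d^{1/\ell}>1 .
$$

The Jacobian in $(\tau,\alpha,\beta)$ is triangular. Its diagonal entries are $\gamma^\ell$, $\gamma^{2-\ell}-1$ and $d(d-1)(\gamma-1)$, all nonzero. The implicit function theorem gives a nondegenerate solution for small $q>0$. With $q$ fixed, a second application solves Eq. (7) for small $\eta>0$.

**The case $d=3$.** Fix a small $q$, and again set $q'=(\beta-1)q$. In Eq. (6), the coefficient of $s^2$ in $P_1$ and that of $s^3$ in $P_3$ are

$$
q^2-p^2,\qquad p^3-3q^2(p+\beta q)+\beta^3q^3 .
$$

Both vanish at $p=q$, $\beta=2$, where their Jacobian in $(p,\beta)$ is $-18q^4$. They can therefore be kept equal to zero for small $\eta>0$.

All the polynomials in Eq. (7) then have degree at most two. It suffices to solve $\mathcal D[s]=\mathcal D[s^2]=0$. At $\eta=0$ this system has the nondegenerate solution $\tau=\gamma^{-2}$, $x=1-\gamma^{-1}$, which persists for small $\eta$.

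**Positivity.** In both cases $\tau$ is as close to $\gamma^{-\ell}$ as desired, and $x>0$. For small $q$ and $\eta$, all four PDFs have positive entries, so that $V$ exists. Finally $N_1/N_1^*=1/\tau>K$. ∎

The mechanism has a simple reading. The true background has a faint signal-like tail which the model ignores, while the true signal is more distinctive than the modelled one. The two errors compensate in every plot.

## 5 The checks are almost always conclusive

Let variable $a$ have $B_a$ bins. Models and truths are then both described by $k+k\sum_a(B_a-1)$ real parameters.

**Theorem 2.** *Let $k\ge2$, $d\ge3$, and $B_a\ge2d^2k^2$ for every $a$. Each of the following sets is contained in a proper algebraic subset of the parameter space, and thus has measure zero:*

1. *the truths for which some wrong model passes;*
2. *the models which pass for some truth for which they are wrong.*

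Statement 1 places no restriction on how the model is chosen. In particular it covers PDFs adjusted until they agree with their own sPlots.

The proof shows that, for any error $t=(t^1,\dots,t^d)$, the checks impose more conditions on the PDFs than the error has parameters. A plain count of equations is not enough, because some of them become trivial for special $t$.

All the sets involved are semialgebraic, and three standard facts about such sets are used [9]:

- a semialgebraic map cannot increase dimension;
- if the image has dimension at most $p$ and all fibres at most $q$, the source has dimension at most $p+q$;
- the Zariski closure of a set has the same dimension as the set.

### 5.1 Classification of the errors

Fix $N$. Consider invertible matrices $t^a$ with unit column sums, such that $(t^a)^{-1}N$ is the same positive vector $N^*$ for all $a$.

For check $a$, call an index $z=(z_b)_{b\ne a}$ *mixed* if its entries are not all equal. Let $R(\cdot,z)\in\mathbb R^k$ be the vector obtained by letting $z_a$ vary. Define

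$$
X_a=\operatorname{span}\{R(\cdot,z):z\text{ mixed}\},\qquad j_a=k-\dim X_a,\qquad U=\Big\{u\in\mathbb R^k:\sum_nu_n=0\Big\}.
$$

The check is of *type I* if $R_+\ne0$, and of *type II* if $R_+=0$.

**Lemma 2.**

1. *For type I, $X_a\not\subset U$. In particular $j_a\le k-1$.*
2. *For type II and distinct $b,c\ne a$, one has $t^b\operatorname{diag}(N^*)(t^c)^T=\operatorname{diag}(N)$. Thus $t^b$ determines $t^c$.*
3. *If $j_a\ge2$, each $t^b$ with $b\ne a$ has at least $j_a(k-1)$ zero entries.*

*Proof.* If $X_a\subset U$, the coefficient array of $R_+$ is diagonal. Its one-index marginals vanish by Eq. (3), so $R_+=0$. This proves 1. Statement 2 is the two-index marginal of $R_+=0$.

For 3, associate with each $h\perp X_a$ the vector $\lambda_i=N_i^*\sum_mh_mt^a_{mi}$. These vectors fill a space $W$ of dimension $j_a$. They satisfy $\sum_i\lambda_i\prod_{b\ne a}t^b_{z_bi}=0$ for every mixed $z$. Choose $c\ne a,b$ and sum over the indices other than $z_b,z_c$. This shows that $t^b\operatorname{diag}(\lambda)(t^c)^T$ is a diagonal matrix, say $\operatorname{diag}(\mu)$. With $S=((t^c)^T)^{-1}$,

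$$
t^b_{mi}\,\lambda_i=\mu_m\,S_{mi}.
$$

Regard $\lambda_i$ and $\mu_m$ as linear forms on $W$. The nonzero $\lambda_i$ span its dual, so they occupy at least $j_a$ distinct lines. For one such line, let $I$ and $J$ index the nonzero $\lambda_i$ and $\mu_m$ which lie on it.

The columns $I$ of $t^b$ vanish outside the rows $J$, and the rows $J$ of $S$ vanish outside the columns $I$. Both matrices are invertible, so $|I|=|J|$. Since there are at least two lines, $1\le|I|\le k-1$. The columns $I$ therefore contain at least $|I|(k-|I|)\ge k-1$ zeros. Distinct lines give disjoint sets of columns. ∎

Define

$$
e_a=\begin{cases}k(k-1)-\tfrac12j_a(j_a-1)&\text{for type I},\\[2pt](k-1)(k-j_a)&\text{for type II},\end{cases}
\qquad e=\sum_ae_a\le dk(k-1). \tag{8}
$$

The next three subsections show that the error has fewer than $e$ parameters, and that the checks impose at least $e$ conditions.

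### 5.2 The number of parameters

**Lemma 3.** *For fixed $N$, fixed types and fixed $j_1,\dots,j_d$, the errors $t$ with $R\ne0$ form a set of dimension less than $e$.*

*Proof.* A matrix with unit column sums has $k(k-1)$ parameters, and each prescribed zero removes one. Any one $t^b$ determines $N^*$. After that, Eq. (3) leaves at most $(k-1)^2$ parameters for each other matrix.

*Suppose all checks are of type I.* Let $j=j_a$ be the largest of the $j$'s. Choosing $t^a$ last bounds the dimension by

$$
(d-1)k(k-1)+(k-1)^2<dk(k-1).
$$

If $j\le1$, the right-hand side equals $e$. If $j\ge2$, Lemma 2 lowers the left-hand side by $(d-1)j(k-1)$. This is at least $\frac12dj(j-1)\ge dk(k-1)-e$, so the claim follows.

*Suppose check $a$ is of type II.* All the matrices other than $t^a$ are determined by one of them, $t^b$. This matrix has at most $e_a+k-1$ parameters. For $j_a\ge2$ this follows from its zeros, and for $j_a\le1$ from $e_a\ge(k-1)^2$.

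A check $c$ of type I has $j_c\le k-1$, hence $e_c\ge\frac12(k-1)(k+2)$. If there are at least two such checks, the dimension is at most

$$
e_a+(k-1)+(k-1)^2<e_a+(k-1)(k+2)\le e .
$$

Otherwise there is a second check of type II. The relations of Lemma 2(2) then connect all $d$ matrices, so the dimension is at most $e_a+k-1$.

In this last situation no $j_c$ equals $k$. If one did, Lemma 2(3) would make some $t^b$ a permutation matrix. The connecting relations would make all the matrices equal to it, and $R$ would vanish. Hence every $e_c\ge k-1$, and $e\ge e_a+2(k-1)$. ∎

### 5.3 The number of conditions

Replace the values $(f_1^b,\dots,f_k^b)$ of the PDFs in a bin by a vector $v^b$ of indeterminates. In check $a$, the quantities $u_n$, $g_a$ and $R_m$ become multilinear forms in $(v^b)_{b\ne a}$.

The form $g_a$ is irreducible. Indeed, a factorization would split the $d-1\ge2$ vectors into two groups, across which $g_a$ would have rank one. Its rank across any such split is $k$.

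Write $\mathbf R=(R_m)$ and $r=(r_n)$. For any bilinear form $C$ on $\mathbb R^k$, Eq. (5) requires the rational function

$$
\Phi_C=C(\mathbf R-rR_+,\,r)=\frac{C(\mathbf R,u)}{g_a}-\frac{C(u,u)\,R_+}{g_a^2} \tag{9}
$$

to sum to zero over the cells. If $\Phi_C$ is a polynomial, it is multilinear, and its sum is fixed by the normalization of the PDFs. The useful conditions are those with a pole.

**Lemma 4.** *Modulo polynomials, the functions $\Phi_C$ of check $a$ span a space of dimension at least $e_a$.*

*Proof.* One first shows that

$$
g_a\text{ divides }C(\mathbf R,u)\quad\Longrightarrow\quad C=0\text{ on }X_a\times U. \tag{10}
$$

Suppose $C(\mathbf R,u)=g_aL$. Then $L$ is multilinear, with coefficients $L(z)$. For mixed $z$, the monomial $\prod_{b\ne a}v^b_nv^b_{z_b}$ arises from no other pair $(n',z')$, since $n'\ne n$ would force $z_b=n'$ for all $b$. Comparing its coefficients shows that $C(R(\cdot,z),\cdot)$ takes the same value $L(z)$ on every basis vector. This proves Eq. (10).

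For type II, $\Phi_C=C(\mathbf R,u)/g_a$. By Eq. (10) the dimension is at least $\dim X_a\cdot\dim U=e_a$.

For type I, $g_a$ does not divide $R_+$. Otherwise the two would be proportional, whereas at $v^b=(1,\dots,1)$ one has $R_+=0$ and $g_a>0$. Also, $u$ takes all values in $\mathbb R^k$. Hence $\Phi_C$ has a double pole exactly when $C(u,u)$ does not vanish identically on $U$. The double poles supply $k(k-1)/2$ dimensions.

The antisymmetric forms $C$ give at most simple poles, and they also form a space of dimension $k(k-1)/2$. Suppose one of them gives a polynomial, and choose $x_0\in X_a\setminus U$. By Eq. (10) and $C(x_0,x_0)=0$, the vector $x_0$ lies in the kernel of $C$. Eq. (10) then places all of $X_a$ in that kernel. Such forms make up a space of dimension $j_a(j_a-1)/2$. Subtracting this number gives Eq. (8). ∎

### 5.4 Independence of the conditions

Let $v^b_j\in\mathbb R^k$ hold the values of the model PDFs in bin $j$ of variable $b$. Let $\mathcal X$ be the space of all real arrays $(v_j^b)$. Let $\mathcal F\subset\mathcal X$ consist of the normalized arrays for which every $g_a$ is positive in every cell. It is open in an affine subspace of codimension $dk$.

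**Lemma 5.** *Let $B=\min_aB_a\ge2d^2k^2$. For fixed $N$ and $t$, the solutions of Eq. (5) for all $a$ have codimension at least $e$ in $\mathcal F$.*

*Proof.* For each check, choose $e_a$ functions (9) which are independent modulo polynomials. Their sums over the cells give $e$ equations on $\mathcal F$. Where the differentials are independent, the solutions have codimension $e$.

At any other point, some nontrivial combination

$$
E=\sum_a\ \sum_{\text{cells of check }a}\Phi_a
$$

is stationary on $\mathcal F$. Fix this combination. At least one $\Phi_a$ is not a polynomial; fix such an $a$, and some $b\ne a$. It is shown below that the stationary points have codimension at least $B/(d-1)$ in $\mathcal X$.

As a function of the bins of variable $b$,

$$
E=\sum_j\Psi(v^b_j)+\text{const},\qquad \Psi(v)=\sum_{a'\ne b}\ \sum_{w'}\Phi_{a'}(v,w').
$$

Here $w'$ runs over the choices of one bin in each variable other than $a'$ and $b$. The rational function $\Psi$ does not depend on the bins of variable $b$. Stationarity requires $\nabla\Psi(v_j^b)$ to be the same for all $j$.

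*Points where $\Psi$ is not a polynomial.* Some partial derivative of $\Psi$ is then nonconstant. Given the other variables and $v_1^b$, every further $v_j^b$ lies on a prescribed level set of this derivative. The codimension is at least $B-1\ge B/(d-1)$.

*Points where $\Psi$ is a polynomial.* The term $\Phi_{a'}(v,w')$ can have a pole only on the hyperplane $\omega(w')\cdot v=0$. Here $\omega(w')$ is the componentwise product of $N$ and of the vectors in $w'$. It is nonzero on $\mathcal F$.

Write $\Phi_a=Q/g_a^m$, with $m\ge1$ and $Q$ not divisible by $g_a$. Eliminate the first component of $v$ from $Q$ using $g_a=\omega(w)\cdot v=0$, and clear denominators. The result is nonzero, because $g_a$ is irreducible. Let $\pi(w)$ be one of its nonzero coefficients, multiplied by all the entries of $w$. Then $\pi$ is a nonzero polynomial, and $\pi(w)\ne0$ guarantees that $\Phi_a(\cdot,w)$ has a pole.

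For $j\le B$, let $w_j$ select bin $j$ in every variable other than $a$ and $b$. Since $\Psi$ has no pole, one of two relations holds:

- $\pi(w_j)=0$; or
- $\pi(w_j)\ne0$, and $\omega(w_j)$ is proportional to $\omega(w')$ for another term of $\Psi$.

In the second case some bin of $w_j$ does not occur in $w'$. Given the other bins, it is confined to a line. Either relation therefore removes at least one dimension from the bins numbered $j$, and it involves at most $d-2$ other bin numbers.

There are finitely many ways to choose one relation for each $j$; fix one. Select bin numbers successively, each time taking a number which appears in none of the relations already selected. At least $B/(d-1)$ numbers are obtained. Now fix the unselected bins, and choose the selected ones in order. Each step loses a dimension, which proves the claim.

Finally, the combination $E$ has $e-1$ parameters up to scale. The points with dependent differentials thus have codimension in $\mathcal F$ at least

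$$
\frac B{d-1}-dk-(e-1)\ \ge\ e ,
$$

because $e\le dk(k-1)$ and $B\ge2d^2k^2$. ∎

### 5.5 Proof of Theorem 2

Consider the triples $(N,t,f)$, with $f\in\mathcal F$, which describe a wrong model that passes. Split them into finitely many classes according to the types and the $j_a$. By Lemmas 3 and 5, each class has dimension at most

$$
k+(e-1)+(\dim\mathcal F-e)<k+\dim\mathcal F .
$$

The right-hand side is the dimension of the parameter space. By Eq. (3), the model and the truth are both semialgebraic functions of the triple. Both images therefore have lower dimension.

It remains to consider models with $f\notin\mathcal F$. Some $g_a$ then vanishes in a cell, and passing requires $G_a$ to vanish there too. Both the model and the truth then have a PDF with an empty bin, which is again a proper algebraic condition. ∎

## 6 Application: making a validation conclusive

Theorem 2 does not say whether a particular model is exceptional. The three tests below apply to a given model, binned or not.

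### 6.1 Two species and three variables

This is the configuration of the illustrations in [1]. Put $\Delta_a=f_1^a-f_2^a$. For $\{a,b,c\}=\{1,2,3\}$, define

$$
\kappa_a=\int r_1(y_b,y_c)\,\Delta_b(y_b)\,\Delta_c(y_c)\,dy_b\,dy_c .
$$

These three numbers depend on the model alone.

**Proposition 1.** *Let $k=2$ and $d=3$.*

1. *If no $\kappa_a$ vanishes, a model which passes is right.*
2. *This is the case if $r_1\le\frac12$ everywhere, in all three checks.*
3. *If all $\kappa_a$ vanish and the ratios $f_1^a/f_2^a$ are bounded, the model passes for a truth with different yields.*

*Proof.* Let $\bar f_a$ be the normalized distribution of $y_a$ in the model. By Lemma 1,

$$
G-g=\sum_a\delta_a\,\bar f_a\Delta_b\Delta_c+\delta\,\Delta_1\Delta_2\Delta_3 .
$$

The first Eq. (5) gives $\delta_a\kappa_a=0$. Once all $\delta_a$ vanish, the second gives $\delta\kappa_a=0$. This proves 1.

For 2, put $L_b=f_1^b/f_2^b$ and $\rho=N_1/N_2$, so that $r_1=\rho L_bL_c/(1+\rho L_bL_c)$. The function $H_b(s)=\int_{L_b>s}\Delta_b$ is nonnegative and not almost everywhere zero. Writing $r_1$ as the integral of its mixed derivative gives

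$$
\kappa_a=\int_0^\infty\!\!\int_0^\infty\frac{\rho\,(1-\rho ss')}{(1+\rho ss')^3}\,H_b(s)H_c(s')\,ds\,ds' .
$$

The hypothesis ensures $\rho ss'<1$ wherever $H_b(s)H_c(s')\ne0$. Hence $\kappa_a>0$.

For 3, let $\nu$ be the signal fraction of the model. Take a two-point distribution of $s$ with mean $\nu$ and variance $\nu(1-\nu)$, whose lower point is slightly negative. Its upper point is then slightly below one. The functions $sf_1^a+(1-s)f_2^a$ are PDFs at both points, and they define a truth with different yields. For this truth $G-g$ is proportional to $\Delta_1\Delta_2\Delta_3$, so Eq. (5) holds. ∎

### 6.2 inPlots

An inPlot uses the naive weight $N_n\prod_af_n^a/g$, built from all the variables. Such plots were set aside in [1] as hard to interpret. They amount to one step of a nonparametric EM iteration [10], and they can detect what the sPlots miss.

**Proposition 2.** *Let $k=2$ and $d=3$, and let the ratios $f_1^a/f_2^a$ be bounded away from zero and infinity. If the model passes and also reproduces its inPlots, it is right.*

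*Proof.* Agreement of the inPlot of $y_a$ for species $n$ reads

$$
\int(G-g)\,\frac{f_n^1f_n^2f_n^3}{g}\,d\hat y=0 .
$$

Multiply by $f_m^a/f_n^a$ and integrate over $y_a$. This shows that $(G-g)/g$ is orthogonal to $f_m^af_n^bf_n^c$. With two species, all eight products of PDFs have this form. By Lemma 1, $G-g$ is a combination of these products, so $\int(G-g)^2/g=0$. ∎

In particular, inPlots expose the three-variable, two-species examples of Section 4.

### 6.3 Two-dimensional sPlots

The last test works for all $k$ and $d$. It is an application of Jennrich's uniqueness argument [11].

**Proposition 3.** *For each $b=2,\dots,d$, build the sPlots of the pair $(y_1,y_b)$ from a fit to the remaining variables. If they equal $N_nf_n^1f_n^b$ for all $n$ and $b$, the model is right.*

*Proof.* Each such sPlot has the form $\sum_ic_{ni}F_i^1F_i^b$. Taking marginals shows, as in Lemma 1, that the families $(F_i^1)$ and $(F_i^b)$ are linearly independent. The sum can therefore factorize only if it has a single term.

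Thus $f_n^1=F_i^1$ and $f_n^b=F_i^b$ for one index $i$. The first equality shows that this index does not depend on $b$, so all the PDFs are right. The sPlots add up to the distribution of the data, so the yields are right as well. ∎

## 7 Conclusion

Suppose that the variables are independent within each species, that the list of species is complete, and that the model PDFs are linearly independent in each variable. Agreement of all the sPlots then confirms the number of species and the linear span of their PDFs. It does not always confirm the yields, which can be wrong by an arbitrary factor for any $d\ge3$. For finely binned variables such failures have measure zero, and sPlots of pairs of variables exclude them altogether.

These statements concern exact agreement at infinite statistics. The number of events needed to reject a model close to an exceptional one is not addressed here, and the bound $2d^2k^2$ on the number of bins is not claimed to be optimal.

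## References

[1] M. Pivk and F. R. Le Diberder, *sPlot: a statistical tool to unfold data distributions*, Nucl. Instrum. Meth. A 555 (2005) 356, arXiv:physics/0402083.

[2] R. Barlow, *Event classification using weighting methods*, J. Comput. Phys. 72 (1987) 202.

[3] A. J. Bevan et al. (eds.), *The Physics of the B Factories*, Eur. Phys. J. C 74 (2014) 3026, arXiv:1406.6311, Section 11.2.

[4] H. Dembinski, M. Kenzie, C. Langenbruch and M. Schmelling, *Custom Orthogonal Weight functions (COWs) for event classification*, arXiv:2112.04574.

[5] C. Schafer, L. Wasserman and M. Kuusela, *COWs and their Hybrids: A Statistical View of Custom Orthogonal Weights*, arXiv:2510.16174.

[6] J. B. Kruskal, *Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra Appl. 18 (1977) 95.

[7] P. Hall and X.-H. Zhou, *Nonparametric estimation of component distributions in a multivariate mixture*, Ann. Statist. 31 (2003) 201.

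[8] E. S. Allman, C. Matias and J. A. Rhodes, *Identifiability of parameters in latent structure models with many observed variables*, Ann. Statist. 37 (2009) 3099.

[9] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998), Sections 2.8 and 9.3.

[10] T. Benaglia, D. Chauveau and D. R. Hunter, *An EM-like algorithm for semi- and nonparametric estimation in multivariate mixtures*, J. Comput. Graph. Statist. 18 (2009) 505.

[11] R. A. Harshman, *Foundations of the PARAFAC procedure*, UCLA Working Papers in Phonetics 16 (1970) 1.
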